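# Functional index models for longitudinal data: optimal rates in polynomial time and a computational phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study index models for longitudinal data with an unknown time-dynamic link, $p$ longitudinal covariates of unknown distribution, and a fixed number of directions that may vary with time. Let $H$ and $\alpha$ be the Hölder exponents of the covariate paths and of the error process. If $\alpha>H-1/2$, the directions can be estimated at the minimax rate for all $n\ge p$, in $O(np^2)$ operations and without an initial value. The squared error is of order $p/n$ for constant directions and $(p/n)^{2r/(2r+1)}$ for directions of smoothness $r$. No normality, symmetry or linearity condition is imposed on the covariates. For uniformly elliptic Itô covariates, four visits per subject suffice. The threshold is sharp: if $\alpha<H-1/2$, no fixed polynomial precision is enough for statistical query algorithms, whatever the fixed number of visits.

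## 1. Introduction

Let $Y$ be a scalar response and $Z\in\mathbb R^p$ a covariate. The index model

$$\mathbb E(Y\mid Z)=m(B^TZ), \tag{1.1}$$

with an unknown link $m$ and an unknown $p\times d$ matrix $B$, reduces a $p$-variate smoothing problem to a $d$-variate one. Finding $B$, however, is a nonconvex problem. Inverse regression [Li (1991)] needs only an eigendecomposition, but it restricts the law of $Z$ and can miss directions. Global least squares [Härdle, Hall and Ichimura (1993)] requires a search over the sphere. Minimum average variance estimation (MAVE) [Xia et al. (2002)] and structure adaptation [Hristache et al. (2001)] start from a $p$-variate smoother, and their theory keeps $p$ fixed.

There is strong evidence that some such drawback is unavoidable. For Gaussian $Z$, statistical query and low-degree methods need about $p^{k^*/2}$ observations, although $O(p)$ suffice with unlimited computation. The exponent $k^*$ can be arbitrarily large for smooth links [Damian et al. (2024), Damian, Lee and Bruna (2025)]. Latourelle-Vigeant and Misiakiewicz (2026) extend this theory to spherically symmetric designs.

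Jiang and Wang (2011) adapted (1.1) and MAVE to longitudinal data, letting the link change with time. Their theory assumes that the iteration starts within $O(n^{-1/2})$ of the true index. They leave time-dependent directions open, and they expect several indices to be computationally demanding. We address these three points in the model

$$Y_{ij}=\mu\{T_{ij},B(T_{ij})^TZ_i(T_{ij})\}+\epsilon_i(T_{ij})+e_{ij},\qquad i\le n,\ j\le N. \tag{1.2}$$

The visit times $T_{ij}\in[0,1]$ are i.i.d., $B(t)$ has $d$ orthonormal columns, and the $e_{ij}$ are measurement errors. The process $\epsilon_i$ is centered given the path $Z_i$, and its law may otherwise depend on that path. Jiang and Wang treat $d=1$ and constant $B$.

We show that the computational difficulty of (1.2) is governed by the regularity $H$ of the covariate paths and the regularity $\alpha$ of $\epsilon$. When $\alpha>H-1/2$, every smooth nondegenerate link can be handled at the minimax rate, with the same order of computation as a linear regression. When $\alpha<H-1/2$, within-subject error correlation restores the barrier known for independent data.

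Earlier longitudinal work concerns inference with a fixed number of covariates. See Chen et al. (2015) for estimating equations, and Jiang, Ma and Wang (2015) and Luo, Zhu and Zhu (2016) for time-varying directions with a univariate link. Dependence between inputs is known to help computation for Boolean functions observed along a random walk [Bshouty et al. (2005), Cornacchia, Mikulincer and Mossel (2026)]. Those results use a specific, known input law. Finite differences recover index spaces when the inputs can be chosen [Fornasier, Schnass and Vybíral (2012)]. Here the inputs are observed passively, their law is unknown, and their local covariance may differ between subjects and depend on the index.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples of admissible covariates, and Section 5 discusses limitations. Assumptions and proofs are in the Appendix.

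## 2. Methodology

We write $P_V$ for the orthogonal projection on a subspace $V$, or on the column space of a matrix $V$, and $P_V^\perp=I-P_V$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The norm $\|\cdot\|_a$ is the $L^a$ norm over a new subject, with all estimates held fixed. Put

$$U(t)=B(t)^TZ(t),\qquad w(t)=B(t)\nabla_u\mu\{t,U(t)\}.$$

Thus $w(t)$ is the gradient of the regression function at the subject's current covariate value.

### 2.1. Estimation

Let $k=\lceil H+1/2\rceil$. A *window* is an interval $I=[t_I,t_I+h]$ divided into $q$ *slots* of length $\tau=h/q$. Each slot is divided into $2k+1$ equal cells. Times $t_0,\dots,t_k$ form a *probe* in $I$ if they lie, in this order, in cells $1,3,\dots,2k+1$ of one slot. For a probe define

$$Df=\tau^k\sum_{j=0}^k\frac{f(t_j)}{\prod_{l\ne j}(t_j-t_l)},\qquad \xi=\tau^{-H}DZ,\qquad y=\tau^{-H}DY. \tag{2.1}$$

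The functional $D$ has bounded coefficients and annihilates polynomials of degree less than $k$.

A *random probe* consists of $k+1$ independent visit times, conditioned to form a probe. The probability of this event is bounded below independently of $n$ and $p$. Visits are numbered in their sampling order, or at random if they have been sorted.

In a short window, the conditional mean of $y$ is close to $w^T\xi$, where $w=w(t_I)$. Each subject therefore follows an approximate linear model whose slope lies in the index space. Let

$$S=\mathbb E(\xi\xi^T\mid Z)$$

be the realized covariance of the path, obtained by averaging over a random probe. Our main design assumption is that, on any fixed subspace of moderate dimension, $S$ is close to a well-conditioned random matrix $\Sigma$.

Two random probes $(\xi,y)$ and $(\xi',y')$ of one subject have independent times. Hence

$$\mathbb E(yy'\,\xi\xi'^T)=\mathbb E(\zeta\zeta^T),\qquad \mathbb E(\xi^TP_V\xi'\;\xi\xi'^T)=\mathbb E(SP_VS), \tag{2.2}$$

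where $\zeta=\mathbb E(y\xi\mid Z,\epsilon)$. Products of the first kind were used for mixtures of linear regressions by Kong et al. (2020) and Jain et al. (2024).

The first matrix in (2.2) carries information about $\Sigma w$ rather than $w$. A few visits do not allow us to estimate a subject's $\Sigma$, so we cannot invert it. Instead we repeatedly enlarge the current subspace by leading eigenvectors of the second matrix. This resembles the Krylov construction of partial least squares [Helland (1988), Naik and Tsai (2000)], with an unobserved random matrix in place of the covariance.

The result is a subspace of bounded dimension that nearly contains the index space. Inside it we estimate the gradient, and we then refine the directions by MAVE-type least squares steps.

### 2.2. Algorithm

Split half of the subjects into $J+2$ equal batches, one for each round of Step 1 and one for Step 2. The other half is used in Step 3.

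**Step 1 (screening).** Partition $[0,1]$ into windows with parameters $(h_1,q_1)$. In each window start with $V_{-1}=\{0\}$. In round $l=0,\dots,J$, keep the subjects whose first $k+1$ visits and next $k+1$ visits both form probes in the window. Let $\hat\Gamma_l$ be their average of

$$[\omega_l]_M\,(\xi\xi'^T+\xi'\xi^T)/2,\qquad \omega_0=yy',\qquad \omega_l=\xi^TP_{V_{l-1}}\xi'\quad(l\ge1),$$

where $[\cdot]_M$ denotes clipping to $[-M,M]$. Obtain $V_l$ by adding the $\min(K_l,p)$ leading eigenvectors of $\hat\Gamma_l$ to $V_{l-1}$. Let $V$ be the sum of the spaces $V_J$ over all windows.

**Step 2 (gradients).** Let $\phi_a$ be the tensor-product hat functions of a finite grid on a cube in $V$, and put

$$\mathcal G=\Big\{z\mapsto\sum_a\phi_a(P_Vz)c_a:\ c_a\in V,\ |c_a|\le L\Big\}.$$

Partition $[0,1]$ into new windows with parameters $(h_2,q_2)$. In each one, keep the subjects whose first $k+1$ visits form a probe. Let $\hat g$ minimize their average of $\{y-g(Z(t_0))^T\xi\}^2$ over $g\in\mathcal G$. Let $A_0$ contain the $d$ leading eigenvectors of their average of $\hat g(Z(t_0))\hat g(Z(t_0))^T$.

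**Step 3 (refinement).** In each window of Step 2, start from $\Theta(t)=0$. Use fresh batches of sizes $m=p,2p,4p,\dots$ for as long as subjects remain, and use only the first visit $(T,Z,Y)$ of each subject. Put

$$X=\{A_0+\Theta(T)\}^TZ,\qquad G=A_0^T\hat g(Z).$$

Divide the window into $b$ equal bins. In each bin minimize

$$\sum 1\{X\in[-R,R]^d\}\,\big[Y-f(T,X)-G^T\{\Theta'(T)-\Theta(T)\}^TZ\big]^2. \tag{2.3}$$

Here $\Theta'$ ranges over matrix polynomials of degree less than $r$ with $A_0^T\Theta'=0$. The function $f$ ranges over piecewise polynomials of degree less than $s$ on a regular grid of boxes. The numbers $r$ and $s$ are the smoothness of $B$ and $\mu$. Replace $\Theta(t)$ by the projection of the minimizer $\Theta'(t)$ on the Frobenius ball of radius $2\delta$.

The output is $\hat B(t)=A_0+\Theta(t)$ after the last batch. Ties and empty samples are resolved arbitrarily.

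### 2.3. Bandwidth selection

In Step 3, take $b=\lceil(m/p)^{1/(2r+1)}\rceil$, and the coarsest grid whose boxes have sides at most $m^{-1/(2s)}$. We write $r=\infty$ for constant directions; then $b=1$ and $\Theta'$ is constant. All other tuning parameters are constants that do not depend on $n$ or $p$. They are specified in Appendix B.

## 3. Asymptotic results

Let $\mathcal P$ be the class of models (1.2) satisfying A.1–A.6 in Appendix A. Its parameters $d,H,\alpha,s,r,L$ are fixed, with

$$H>0\text{ not an integer},\qquad \alpha>0,\qquad r\ge s>\max\{H,(d+1)/2\}.$$

Constants $c,C$ depend only on these parameters unless stated otherwise. We always take $p>d$.

The first theorem reduces the problem to a bounded number of covariates.

**Theorem 3.1.** *Suppose that $\alpha>H-1/2$ and $N\ge2k+2$. For each $\eta>0$ there are tuning constants and a number $C_\eta$, none depending on $n$ or $p$, with the following property. Step 1 returns a space with $\dim V\le C_\eta$. If $n\ge C_\eta p$, then for every model in $\mathcal P$, with probability at least $1-e^{-n/C_\eta}$,*

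$$\sup_t\|P_V^\perp B(t)\|_F^2\le C\eta.$$

Put $\varrho=2r/(2r+1)$, with $\varrho=1$ when $r=\infty$, and define

$$\mathcal R(\hat B)=\sup_{\mathcal P}\ \mathbb E\int_0^1\|P_{\hat B(t)}-P_{B(t)}\|_F^2\,dt.$$

**Theorem 3.2.** *Suppose that $\alpha>H-1/2$ and $N\ge 2k+2$. The tuning constants can be chosen so that, for all $n\ge p$,*

$$\mathcal R(\hat B)\le C(p/n)^{\varrho}.$$

*The estimator uses $O(np^2)$ arithmetic operations, where a $p\times p$ eigendecomposition is counted as $O(p^3)$.*

For constant directions, $\hat B$ is constant on each of a fixed number of windows, so any one of its values has risk $O(p/n)$. With $d=1$ and $p$ fixed, this supplies the root-$n$ starting value assumed by Jiang and Wang.

No estimator improves on the rate, whatever its computational cost.

**Theorem 3.3.** *For fixed $N$ and sufficiently large $L$, there is $c_N>0$ such that $\inf_{\tilde B}\mathcal R(\tilde B)\ge c_N(p/n)^\varrho$ for all $n\ge p$.*

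We turn to the other side of the threshold. A *statistical query algorithm* with tolerance $\varepsilon$ [Kearns (1998)] adaptively chooses functions of one subject's record with values in $[-1,1]$. For each function it receives a number within $\varepsilon$ of the expectation. An average over $n$ subjects corresponds to a tolerance of about $n^{-1/2}$. Steps 1 and 2 use the data only through $O(p^2)$ means, each needed to a precision of order $1/p$, whatever the link.

**Theorem 3.4.** *Suppose that $0<\alpha<H-1/2$ and $d=1$. Fix any $N$ and any $\kappa>0$. There is $L$ such that, for all large $p$, the class $\mathcal P$ contains models $P_\beta$, indexed by a constant unit direction $\beta$ and sharing one known link, with the following properties.*

(a) *Consider a possibly randomized algorithm that makes at most $\exp(p^{1/4})$ queries of tolerance $p^{-\kappa}$ and returns a unit vector $\hat\beta$. For some $\beta$ and some valid answers,*
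$$\Pr(|\hat\beta^T\beta|\ge1/2)\le\exp(-p^{1/4}).$$

(b) *Exhaustive search achieves $|\hat\beta^T\beta|\ge1/2$ from $O(p)$ subjects, with probability tending to one.*

The threshold has a simple interpretation. A typical Gaussian error process of regularity $\alpha$ has a Sobolev space of order $\alpha+1/2$ as its reproducing kernel space. Hard instances appear when the covariate paths are smooth enough to lie in that space. The same half derivative arises in the consistency of regression slopes for spatial data [Datta and Stein (2025)].

## 4. Examples

The conditions specific to the covariate paths are A.3 and A.4. They are verified for the following examples in Appendix D. All constants in the examples are independent of $p$.

### 4.1. Example I: Itô covariates and their integrals

Suppose that

$$dZ^{(k-1)}(t)=b_t\,dt+\sigma_t\,dW_t,\qquad cI\preceq\sigma_t\sigma_t^T\preceq CI,$$

where $W$ is a Brownian motion and $b,\sigma$ are progressively measurable. Assume that $v^Tb_t$ and $v^TZ^{(j)}(0)$, $j<k$, have bounded sub-Gaussian norms for all unit vectors $v$. Then A.3 and A.4 hold with $H=k-1/2$.

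The drift and volatility may depend on the whole past and on unobserved subject effects. For $k=1$ we have $H=1/2$, so Theorem 3.2 applies with four visits and every $\alpha>0$.

### 4.2. Example II: Random series

Let $\psi_j(t)=\cos(\pi jt)$ for $j\ge0$ and $\psi_{-j}(t)=\sin(\pi jt)$ for $j\ge1$. Let $a_j$ be proportional to $(1+|j|)^{-H-1/2}$, with $\sum_{j\ge0}a_j^2=1$. Suppose that

$$Z(t)=\sum_{j\in\mathbb Z}a_j\psi_j(t)\,\Xi_j, \tag{4.1}$$

where the $\Xi_j\in\mathbb R^p$ are independent and centered, with identity covariance and bounded sub-Gaussian norms. Then A.3 and A.4 hold, and $Z(t)$ has identity covariance for every $t$.

## 5. Discussion and conclusions

Time-invariant and longitudinal covariates behave alike in the local theory of Jiang and Wang (2011), but they differ in the global problem of finding the index. Suitably irregular movement of the covariates removes the dependence of the sample-size exponent on the link. It does so without knowledge of the covariate law, unless the errors are rougher than the covariates by half a derivative or more.

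The results have several limitations. The constants are large, so the theorems do not establish good performance at moderate sample sizes. Assumption A.4 requires every linear combination of the covariates to move. Optimality is proved for a bounded number of visits. Theorem 3.4 concerns statistical query algorithms, not all polynomial-time algorithms. The boundary case $\alpha=H-1/2$ is not settled.

## Appendix A: Assumptions

For maps into a normed space, $C^a(L)$ denotes the Hölder ball. If $l$ is the largest integer strictly below $a$, its members have derivatives of orders $0,\dots,l$ bounded by $L$, and the $l$th derivative is $(a-l)$-Hölder with constant $L$. Subjects are i.i.d., and processes are jointly measurable.

**A.1.** The visit times are i.i.d., independent of $(Z,\epsilon)$, with density between $1/L$ and $L$. Given the times and $(Z,\epsilon)$, the measurement errors are centered and uncorrelated, with fourth moments at most $L$.

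**A.2.** $\mathbb E\{\epsilon(t)\mid Z\}=0$ and $\mathbb E\{\epsilon(t)^2\mid Z\}\le L$. The map $t\mapsto\epsilon(t)\in L^4$ belongs to $C^\alpha(L)$.

**A.3.** For each unit vector $v$, the map $t\mapsto v^TZ(t)$ belongs to $C^H(L)$ for the sub-Gaussian norm.

**A.4.** For each window with $q\ge L$ slots, there is a random symmetric matrix $\Sigma$ with $L^{-1}I\preceq\Sigma\preceq LI$ such that, for every fixed subspace $W$ with $\dim W\le q$,

$$\mathbb E\|P_W(S-\Sigma)P_W\|^2\le L^2\dim(W)/q.$$

**A.5.** The full gradient of $\mu$ belongs to $C^{s-1}(L)$ on $[0,1]\times\mathbb R^d$. The map $B$ belongs to $C^r(L)$ for the Frobenius norm, or is constant if $r=\infty$.

**A.6.** For every $t$ and all $p\times d$ matrices $A,\Delta$ with $\|A-B(t)\|_F\le1/L$ and $B(t)^T\Delta=0$,

$$\mathbb E\operatorname{var}\big[\nabla_u\mu\{t,U(t)\}^T\Delta^TZ(t)\ \big|\ A^TZ(t)\big]\ge\|\Delta\|_F^2/L.$$

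Assumption A.4 says that the paths have nondegenerate quadratic variation at their own scale. Assumption A.6 is nonsingularity of the MAVE information matrix, imposed at each time and in a neighborhood of the truth.

We use Bernstein's inequality, nets of the sphere, the Hanson–Wright and Davis–Kahan inequalities, and the VC uniform law in their standard forms [Vershynin (2018)].

## Appendix B: Proofs of Theorems 3.1 and 3.2

Primed constants may depend on the tuning constants, but never on $n$ or $p$. Put

$$\gamma_0=\min(s-1,1),\qquad \gamma=\min\{\gamma_0\min(H,1),\ \min(s,k)-H\}>0,$$

and let $\bar y=\tau^{-H}D\mu\{\cdot,U(\cdot)\}$. This is the conditional mean of $y$ given $Z$ and the probe.

### Proof of Theorem 3.1

We may assume that $\alpha\le H$ and that $1/\eta$ is an integer at least 2. Let $\vartheta=2L^4/(1+2L^4)$. Choose $J$ with $\vartheta^J\le\eta$, and then $h=h_1$ with $h^\gamma\le\sqrt\eta$. Set

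$$K_l=\lceil\tau^{2(\alpha-H)}/\eta\rceil\,(2/\eta)^l.$$

Since $\tau=h/q$ and $2(H-\alpha)<1$, we can choose $q=q_1\ge\max(L,1/\eta,d+1)$ so large that $K_J\le q$. This is the only use of the condition $\alpha>H-1/2$.

The dimension of $V$ is now bounded, and $\dim V_{l-1}\le2K_{l-1}=\eta K_l$ for $l\ge1$. If $K_J\ge p$, then $V=\mathbb R^p$ and there is nothing to prove. Otherwise fix a window and write $B=B(t_I)$ and $w=w(t_I)$. Conditionally on earlier batches, define

$$\Gamma_0=\mathbb E(\zeta\zeta^T),\qquad \Gamma_l=\mathbb E(SP_{V_{l-1}}S)\quad(l\ge1).$$

*(i) These matrices have few large eigenvalues.* Let $x$ be a scalar function of $(Z,\epsilon)$ and the probe, and put $\zeta_x=\mathbb E(x\xi\mid Z,\epsilon)$. The conditional Cauchy–Schwarz inequality gives

$$|P_W\zeta_x|^2\le\mathbb E(x^2\mid Z,\epsilon)\,\|P_WSP_W\|.$$

By A.4, whenever $\dim W\le q$,

$$\mathbb E|P_W\zeta_x|^2\le2L\|x\|_4^2. \tag{B.1}$$

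For $\Gamma_0$ take $x=\bar y+\tau^{-H}D\epsilon$. Then $\zeta_x=\zeta$, and $\|x\|_4\le C\tau^{\alpha-H}$ by A.2 and Lemma D.1. For $\Gamma_l$ take $x=u^T\xi$, so that $\zeta_x=Su$, and sum over an orthonormal basis of $V_{l-1}$. With $W$ the leading $K_l$-dimensional eigenspace, we obtain in both cases

$$\lambda_{K_l}(\Gamma_l)\le C\eta. \tag{B.2}$$

*(ii) Sampling error.* We have $\mathbb E\omega_l^2\le C'$. By (2.2) and Hölder's inequality, clipping produces a bias of at most $C'M^{-1/3}$ in operator norm, with $C'$ independent of $M$. Choose $M$ to make this at most $\eta/2$.

Each round retains at least $c'n$ subjects, except with probability $e^{-c'n}$. For a unit vector $v$, the variable $[\omega_l]_M(v^T\xi)(v^T\xi')$ is subexponential with norm at most $CM$. Bernstein's inequality and a $1/4$-net of the sphere give $\|\hat\Gamma_l-\Gamma_l\|\le\eta$, except with probability $2\cdot9^pe^{-c'n}$.

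Take a union bound over the boundedly many rounds and windows. On the resulting event, every unit vector $v\perp V_l$ satisfies

$$v^T\Gamma_lv\le\lambda_{K_l}(\hat\Gamma_l)+\eta\le\lambda_{K_l}(\Gamma_l)+2\eta\le C\eta. \tag{B.3}$$

From now on, regard all the spaces $V_l$ as fixed.

*(iii) Passing from $S$ to $\Sigma$.* By A.2, $\mathbb E(\zeta\mid Z)=\mathbb E(\bar y\xi\mid Z)$. Apply Lemma D.1, and apply A.4 to the span of $v$ and $B$. For every unit vector $v$,

$$\|v^T\mathbb E(\zeta\mid Z)-v^T\Sigma w\|_2\le C(h^\gamma+q^{-1/2})\le C\sqrt\eta.$$

Jensen's inequality and (B.3) therefore imply

$$\|v^T\Sigma w\|_2\le C\sqrt\eta\qquad(v\perp V_0,\ |v|=1). \tag{B.4}$$

For a unit vector $u\in V_l$ we have $\mathbb E(v^TSu)^2\le v^T\Gamma_{l+1}v$. Using A.4 on the span of $u$ and $v$ gives

$$\|v^T\Sigma u\|_2\le C\sqrt\eta\qquad(u\in V_l,\ v\perp V_{l+1},\ |u|=|v|=1). \tag{B.5}$$

*(iv) Contraction.* Put $w_l=P_{V_l}^\perp w$ and $x_l=\|w_l\|_2$. Since

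$$w_{l+1}=w-P_{V_l}w-(w_l-w_{l+1}),$$

the lower bound on $\Sigma$ gives

$$L^{-1}x_{l+1}^2\le|\mathbb E\,w_{l+1}^T\Sigma w|+|\mathbb E\,w_{l+1}^T\Sigma P_{V_l}w|+|\mathbb E\,w_{l+1}^T\Sigma(w_l-w_{l+1})|.$$

The vector $w_{l+1}$ lies in a fixed subspace of $V_{l+1}^\perp$ of dimension at most $d$. Likewise, $P_{V_l}w$ lies in a fixed subspace of $V_l$ of dimension at most $d$, and its length is at most $L$. Expand both vectors in fixed orthonormal bases of these subspaces. By (B.4) and (B.5), the first two terms are at most $Cx_{l+1}\sqrt\eta$.

By Pythagoras' theorem, the third term is at most $Lx_{l+1}(x_l^2-x_{l+1}^2)^{1/2}$. Consequently,

$$x_{l+1}^2\le C\eta+2L^4(x_l^2-x_{l+1}^2),\qquad\text{so}\qquad x_{l+1}^2\le\vartheta x_l^2+C\eta.$$

Thus $x_J^2\le C\eta$. Lemma D.2 gives $\|P_{V_J}^\perp B\|_F^2\le C\eta$. Finally, $\|B(t)-B\|_F\le Lh$ throughout the window. ∎

### The pilot estimates

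**Lemma B.1.** *Under the conditions of Theorem 3.1, let $\delta>0$. Steps 1 and 2 can be tuned so that, for $n\ge C'p$ and with probability at least $1-C'/n$, every window $I$ of Step 2 satisfies*

$$\sup_{t\in I}\|\hat g(Z(t))-w(t)\|_4\le\delta,\qquad \sup_{t\in I}\|P_{A_0}-P_{B(t)}\|_F\le\delta. \tag{B.6}$$

*Proof.* Condition on the event in Theorem 3.1, and let $K$ be the bound on $\dim V$. Choose the cube so that $P_VZ(t)$ falls outside it with probability at most $\eta$, for every $t$. Choose the mesh at most $\sqrt{\eta/K}$. Members of $\mathcal G$ are bounded by $L$ and are uniformly Lipschitz functions of $P_Vz$.

Fix a window. Write $B=B(t_I)$, $w=w(t_I)$ and $g_I=g(Z(t_I))$. At the node $z_a$, take the coefficient $c_a=P_VB\nabla_u\mu(t_I,B^Tz_a)$. Since $\nabla_u\mu$ is $\gamma_0$-Hölder and $\|B^TP_V^\perp Z(t_I)\|_2\le C\sqrt\eta$, the resulting $g^*\in\mathcal G$ satisfies

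$$\|g_I^*-w\|_2^2\le C\eta^{\gamma_0}.$$

Up to a term not involving $g$, the population criterion is $\mathbb E\{\bar y-g(Z(t_0))^T\xi\}^2$. By Lemma D.1 and the Lipschitz property, it differs from $\mathbb E(w-g_I)^TS(w-g_I)$ by $O(h_2^\gamma)$.

The vector $w-g_I$ is bounded and lies in a fixed space of dimension at most $K+d$. By A.4, replacing $S$ by $\Sigma$ costs $O(q_2^{-1/2})$. Both bounds are uniform on $\mathcal G$, with constants independent of $h_2,q_2,p$. Choose $h_2$ and $q_2$ so that each is at most $\eta$, and so that $g(Z(t))$ and $w(t)$ vary by at most $\eta$ in $L^2$ over the window.

The part of the empirical criterion involving $g$, and the empirical matrix of outer products, are quadratic functions of boundedly many bounded parameters. Their coefficients are averages of variables with variance at most $C'$. By Chebyshev's inequality, both are uniformly within $\eta$ of their expectations, except with probability $C'/n$. On this event,

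$$\|\hat g_I-w\|_2^2\le L^2\|g_I^*-w\|_2^2+C\eta\le C\eta^{\gamma_0}.$$

Since both vectors are bounded, the first quantity in (B.6) is at most $C\eta^{\gamma_0/4}$.

The empirical matrix of outer products is within $C\eta^{\gamma_0/2}$ of $\mathbb E(ww^T)$. By Lemma D.2, the latter has the same column space as $B$, and its nonzero eigenvalues are at least $c$. The Davis–Kahan inequality bounds the second quantity in (B.6) by $C\eta^{\gamma_0/2}$. Take $\eta$ small enough. ∎

### Proof of Theorem 3.2

Condition on (B.6), with $\delta$ to be chosen below, and fix a window $I$. Define

$$A_0+\Theta^*(t)=B(t)\{A_0^TB(t)\}^{-1},\qquad \mu^*(t,u)=\mu\{t,B(t)^TA_0u\}.$$

The regression function is $\mu^*[t,\{A_0+\Theta^*(t)\}^Tz]$. We have $A_0^T\Theta^*=0$, $\|\Theta^*(t)\|_F\le2\delta$ and $\Theta^*\in C^r(C)$. At the true index, the $u$-gradient of $\mu^*$ equals $A_0^Tw(t)$.

Condition also on the current iterate $\Theta$. For an interval $E$, write $\|\Theta\|_E^2=|E|^{-1}\int_E\|\Theta(t)\|_F^2\,dt$.

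*(i) Linearization.* The model gives

$$Y+G^T\Theta(T)^TZ=\mu^*(T,X)+G^T\Theta^*(T)^TZ+\rho+\epsilon(T)+e. \tag{B.7}$$

With $\Delta=\Theta^*(T)-\Theta(T)$, the remainder satisfies

$$|\rho|\le\{|G-A_0^Tw(T)|+C|\Delta^TZ|^{\gamma_0}\}\,|\Delta^TZ|.$$

Hence, for each bin $E$,

$$\mathbb E(\rho^2\mid T\in E)\le C\delta^{2\gamma_0}\|\Theta-\Theta^*\|_E^2. \tag{B.8}$$

*(ii) The design is well conditioned.* We use the small-ball method of Koltchinskii and Mendelson (2015). Fix $T=t$ and any matrix $\Delta$ with $A_0^T\Delta=0$ and $\|\Delta\|_F=1$. Put $F=G^T\Delta^TZ$.

In $L^2$, the variable $F$ is within $C\delta$ of $\nabla_u\mu^T\Delta_1^TZ$, where

$$\Delta_1=P_{B(t)}^\perp\Delta A_0^TB(t).$$

For small $\delta$ we have $\|\Delta_1\|_F\ge1/2$. Conditioning on $X$ is equivalent to conditioning on $A^TZ$, where $A=\{A_0+\Theta(t)\}A_0^TB(t)$ is within $3\delta$ of $B(t)$. Thus A.6 gives $\mathbb E\operatorname{var}(F\mid X)\ge c$ when $\delta$ is small. Also $\|F\|_4\le C$.

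Apply the Paley–Zygmund inequality to the squared difference of two copies of $F$ that are conditionally independent given $X$. It follows that $\Pr\{|F+f(X)|\ge c\}\ge c$ for every measurable $f$. This remains true, with a smaller $c$, after intersecting with $\{X\in[-R,R]^d\}$ for a sufficiently large constant $R$.

A polynomial $\Theta'$ of bounded degree with $\|\Theta'\|_E=1$ is bounded by $C$ on $E$. It therefore has norm at least $1/2$ on a fixed fraction of $E$. So, for all $f$ and all such $\Theta'$ with $A_0^T\Theta'=0$,

$$\Pr\{X\in[-R,R]^d,\ |f(T,X)+G^T\Theta'(T)^TZ|\ge c\mid T\in E\}\ge c.$$

For the pairs allowed in (2.3), these events have VC dimension at most $C\{p+m^{(d+1)/(2s)}/b\}$. The number $m_E$ of subjects with $T\in E$ is at least $c'm/b$, except with probability $e^{-c'm/b}$. Since $2s>d+1$, the ratio of the VC dimension to $m/b$ is as small as required once $m\ge C'p$.

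The VC uniform law now shows that, except with probability $C'e^{-c'm/b}$,

$$\frac1{m_E}\sum 1\{X\in[-R,R]^d\}\{f(T,X)+G^T\Theta'(T)^TZ\}^2\ge c\|\Theta'\|_E^2 \tag{B.9}$$

simultaneously for all allowed pairs. The constant $c$ in (B.9) does not depend on $\delta$ or on the tuning of Steps 1 and 2.

*(iii) One update.* On (B.9), least squares maps the vector of responses in (B.7) linearly to $\Theta'$. This map has rank at most $Cp$ and squared operator norm at most $C/m_E$. Given the design, the errors $\epsilon(T)+e$ are independent and centered, with bounded variances. Their contribution to the risk is therefore at most $Cp/m_E$.

Taylor approximation of $\Theta^*$ and $\mu^*$ contributes $C(b^{-2r}+m^{-1})$, with the first term absent when $r=\infty$. The remainder $\rho$ contributes at most a constant times (B.8). Projection on the ball cannot increase the error, and it keeps the error bounded when (B.9) fails. Averaging over bins gives

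$$\mathbb E\|\Theta_{\rm new}-\Theta^*\|_I^2\le C\delta^{2\gamma_0}\|\Theta-\Theta^*\|_I^2+C'(p/m)^\varrho. \tag{B.10}$$

After enlarging $C'$, this also holds when $m/p$ is bounded, because the left side is bounded.

*(iv) Iteration.* Choose $\delta$ so that the first coefficient in (B.10) is at most $1/4$, and then tune Steps 1 and 2 by Lemma B.1. Batch sizes double and $\varrho\le1$. Induction therefore bounds the risk after the batch of size $m$ by $C'(p/m)^\varrho$. The last batch has size of order $n$.

Both $A_0+\Theta$ and $A_0+\Theta^*$ have singular values at least one, so their projections differ by at most $C\|\Theta-\Theta^*\|_F$. Failure of (B.6) adds $C'/n$ to the risk. For $p\le n<C'p$ the stated bound is trivial. All tuning constants are now determined by the parameters of $\mathcal P$, which proves the risk bound.

Step 1 forms and diagonalizes boundedly many $p\times p$ matrices. Step 2 solves convex quadratic problems of bounded dimension, for which fixed accuracy suffices. In Step 3, $f$ is eliminated box by box, and a batch then costs $O(mp^2+bp^3)=O(mp^2)$. The total is $O(np^2)$. ∎

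## Appendix C: Proofs of Theorems 3.3 and 3.4

### Proof of Theorem 3.3

Take uniform visit times, Gaussian vectors in (4.1), $\epsilon=0$, standard normal measurement errors, and $\mu(t,u)=\sum_{a\le d}\sin u_a$.

To check A.6, replace $U$ by $B^TP_AZ$ and $\Delta$ by $P_A^\perp\Delta$. This changes the variable in A.6 by $O(\|A-B\|_F\|\Delta\|_F)$ in $L^2$. The new variable has expected conditional variance

$$\mathbb E|\Delta\nabla_u\mu(t,U)|^2+O(\|A-B\|_F\|\Delta\|_F^2).$$

The functions $\cos u_a$ are linearly independent, so A.6 holds for every $B$ when $L$ is large.

Let $v_1,\dots,v_p$ be the coordinate vectors. Let $\phi\neq0$ be smooth and supported in $(0,1)$, and put $b=\lceil(n/p)^{1/(2r+1)}\rceil$. For signs $\omega_{ja}$, set

$$x_\omega(t)=c_0b^{-r}p^{-1/2}\sum_{j=0}^{b-1}\sum_{a>d}\omega_{ja}\phi(bt-j)v_a.$$

Let $B_\omega$ have columns $(1-|x_\omega|^2)^{1/2}v_1+x_\omega,v_2,\dots,v_d$. For small $c_0$ it satisfies A.5, and $|x_\omega(t)|$ does not depend on the signs.

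Changing one sign gives a Kullback–Leibler divergence of at most $CnNc_0^2b^{-2r-1}/p$, which is at most one if $c_0$ is small. It changes the $(1,a)$ entry of the projection, on bin $j$, by at least $cc_0^2b^{-2r-1}/p$ in squared $L^2$ norm. Assouad's lemma [Tsybakov (2009), Theorem 2.12], applied to the $b(p-d)$ signs, gives risk at least $c_Nb^{-2r}$.

For $r=\infty$, use $x_\omega=c_0n^{-1/2}\sum_{a>d}\omega_av_a$ in the same argument. ∎

### Proof of Theorem 3.4

The proof uses the hidden-direction construction of Diakonikolas, Kane and Stewart (2017) and the counting argument of Feldman et al. (2017). The error process releases one randomized Fourier coefficient, in the spirit of locally private estimation [Duchi, Jordan and Wainwright (2018)]. Constants here may depend on $\kappa$ and $N$.

*(i) The models.* Fix an even integer $\nu>8\kappa$. Let $\theta_j$, $j\in\mathbb Z$, be i.i.d. bounded variables with a bounded density and the same first $2\nu$ moments as $N(0,1)$. Such a law exists: restrict the normal density to a long interval, and restore the moments of orders $0,\dots,2\nu$ by adding a small polynomial on $[-1,1]$.

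Use (4.1) with $\Xi_j=\theta_j\beta+P_\beta^\perp G_j$, where the $G_j$ are independent standard normal vectors. Since $H>1/2$, the index $U(t)=\sum a_j\theta_j\psi_j(t)$ is bounded. Let $\mu(t,u)$ be a smooth compactly supported function of $u$ that equals the Hermite polynomial $\mathrm{He}_\nu(u)$ on an interval containing the range of $U$.

Sequences of order $(1+|j|)^{-H-1/2}$ are closed under convolution, because the exponent exceeds one. Hence, surely,

$$\mathrm{He}_\nu\{U(t)\}=\sum_jf_j\psi_j(t),\qquad |f_j|\le b_j:=C(1+|j|)^{-H-1/2}.$$

Because $\alpha<H-1/2$, there are probabilities $\pi_j$ proportional to $(1+|j|)^{\alpha-H-1/2}$. Draw $\Lambda$ from $(\pi_j)$ independently of $Z$. Given $(Z,\Lambda)$, draw a sign $\varsigma$ with mean $f_\Lambda/b_\Lambda$. Set

$$Y(t)=\varsigma\,b_\Lambda\psi_\Lambda(t)/\pi_\Lambda,\qquad \epsilon(t)=Y(t)-\mathrm{He}_\nu\{U(t)\}.$$

Visit times are uniform, and there are no measurement errors.

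*(ii) The assumptions hold.* By construction, $\mathbb E\{Y(t)\mid Z\}=\sum f_j\psi_j(t)$. Also $b_j/\pi_j=C(1+|j|)^{-\alpha}$ and $\sum b_j(1+|j|)^\alpha<\infty$. Every path of $\epsilon$ therefore lies in a fixed $C^\alpha$ ball, which proves A.2. Assumptions A.1 and A.5 are immediate, and A.3–A.4 follow from Example II.

For A.6, let $v\perp\beta$ be a unit vector and put $g=v^TZ(t)$. This variable is standard normal and independent of $U=U(t)$. Since $U$ has a uniformly bounded density and $\mathrm{He}_\nu'$ has finitely many zeros,

$$\Pr\{|\mu_u(U)g-f(U)|\ge c\}\ge c\quad\text{for every measurable }f.$$

For $A$ near $\beta$, the variable $A^TZ$ is a multiple of $X=U+a^TZ$, where $a\perp\beta$ is small. The index $U$ contains the independent summand $a_0\theta_0$, whose density is continuous under translation in $L^1$. Thus $(X,g)$ converges to $(U,g)$ in total variation as $|a|\to0$, uniformly in $t,p,v$.

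The last display consequently holds with $X$ in place of $U$ and a smaller constant. Since $\|\{\mu_u(X)-\mu_u(U)\}g\|_2\le C|a|$, A.6 follows for large $L$.

*(iii) Moment matching.* Give the algorithm the label $\lambda=(T_1,\dots,T_N,\Lambda,\varsigma)$, which determines the responses.

Let $F$ be a polynomial of degree less than $\nu$ in $U(T_1),\dots,U(T_N)$. Given the times, the expectation of $F\,\mathrm{He}_\nu\{U(t)\}$ is the same as if the $\theta_j$ were Gaussian. It is therefore zero, because $U(t)$ has unit variance. Integrating against $\psi_j$ over $[0,2]$ gives $\mathbb E(Ff_j\mid T)=0$.

In particular, $\varsigma$ is uniform given $(T,\Lambda)$. Conditioning on $\lambda$ multiplies the law of $(\theta_j)$ by $1+\varsigma f_\Lambda/b_\Lambda\le2$, and it leaves the expectation of every such $F$ unchanged.

The covariance matrix of $(U(T_j))_{j\le N}$ is known and almost surely nonsingular. Use it to whiten the $N\times p$ matrix of observed covariates. The result is

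$$\tilde Z=W\beta^T+\tilde GP_\beta^\perp,$$

where $\tilde G$ is a standard Gaussian matrix independent of $(W,\lambda)$. Given $\lambda$, the vector $W\in\mathbb R^N$ is uniformly sub-Gaussian and has standard normal moments of all orders below $\nu$.

Its conditional density is also uniformly bounded. Indeed, an $N$-dimensional orthogonal projection of independent variables with densities at most $C$ has density at most $(C'C)^N$ [Rudelson and Vershynin (2015), Theorem 1.1]. Apply this to a finite part of the series for $W$ whose covariance is at least $I/2$. Adding the independent remainder preserves the bound, and conditioning on the label at most doubles it.

*(iv) Counting.* Let $P_0$ have the same label distribution, with $\tilde Z$ standard Gaussian and independent of the label. Obtain $P_\beta'$ from $P_\beta$ by conditioning, for each label, on $|W|\le p^{1/8}$. The two laws differ by at most $Ce^{-cp^{1/4}}$ in total variation, and

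$$\ell_\beta:=dP_\beta'/dP_0\le Ce^{p^{1/4}/2}.$$

Expand $\ell_\beta=\sum_{\mathbf i}c_{\mathbf i}(\lambda)h_{\mathbf i}(\tilde Z\beta)$ in orthonormal Hermite polynomials. Then $c_{\mathbf 0}=1$, and $|c_{\mathbf i}|\le Ce^{-cp^{1/4}}$ for $0<|\mathbf i|<\nu$.

For all nonzero indices, $|c_{\mathbf i}|\le C^{|\mathbf i|}$. To see this, write $h_{\mathbf i}(x)=\mathbb E(x+\sqrt{-1}\,G)^{\mathbf i}/\sqrt{\mathbf i!}$ with $G$ standard normal, and use sub-Gaussian moment bounds and $\mathbf i!\ge\{|\mathbf i|/(eN)\}^{|\mathbf i|}$.

By Mehler's formula, if $|\beta^T\beta'|\le p^{-1/4}$ and $p$ is large, then

$$|\mathbb E_0(\ell_\beta-1)(\ell_{\beta'}-1)|=\Big|\sum_{\mathbf i\ne\mathbf 0}(\beta^T\beta')^{|\mathbf i|}\,\mathbb E c_{\mathbf i}^2\Big|\le Cp^{-\nu/4}.$$

Random selection gives a set $\mathcal B$ of at least $e^{\sqrt p/5}$ unit vectors with all pairwise inner products this small.

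Fix a query $\varphi$. Let $\mathcal S$ be the set of $\beta\in\mathcal B$ with $\mathbb E_\beta\varphi-\mathbb E_0\varphi>p^{-\kappa}$. If $\mathcal S$ is nonempty, Cauchy–Schwarz gives

$$\frac{p^{-2\kappa}}4\le\mathbb E_0\Big\{\frac1{|\mathcal S|}\sum_{\beta\in\mathcal S}(\ell_\beta-1)\Big\}^2\le\frac{Ce^{p^{1/4}/2}}{|\mathcal S|}+Cp^{-\nu/4}.$$

As $\nu>8\kappa$, we get $|\mathcal S|\le e^{p^{1/4}}$ for large $p$. The same holds for deviations of the opposite sign.

Let the oracle answer $\mathbb E_0\varphi$ whenever that answer is valid. For each value of the algorithm's random seed, all but $2e^{2p^{1/4}}$ members of $\mathcal B$ then produce the same transcript and the same output. By near orthogonality, a unit vector has absolute inner product at least $1/2$ with at most four members of $\mathcal B$. The success probability averaged over $\mathcal B$ is thus at most $(2e^{2p^{1/4}}+4)e^{-\sqrt p/5}$. This proves (a).

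*(v) Exhaustive search.* Moment matching gives

$$\mathbb E[Y(T)\,\mathrm{He}_\nu\{v^TZ(T)\}]=\nu!\,(v^T\beta)^\nu$$

for unit vectors $v$. Clipping the Hermite polynomial at a large constant changes this expectation by a uniformly small amount and makes the summands bounded. Maximize the clipped empirical average over a $1/10$-net of the sphere. Hoeffding's inequality and a union bound prove (b). ∎

## Appendix D: Auxiliary results

**Lemma D.1.** *For every window, probe and unit vector $v$, the sub-Gaussian norm of $v^T\xi$ is at most $C$. Moreover,*

$$\|\bar y-w(t_I)^T\xi\|_4\le Ch^\gamma,\qquad \sup_{t\in I}\|w(t)-w(t_I)\|_4\le Ch^\gamma.$$

*Proof.* Orders of magnitude below hold in every fixed $L^a$ norm. Let $t_*$ be the left endpoint of the slot. Write $Z=\Pi+Z_0$, where $\Pi$ is the Taylor polynomial of degree $\lfloor H\rfloor$ at $t_*$. By A.3, $v^TZ_0(t)$ has sub-Gaussian norm $O(\tau^H)$ on the slot. Since $D\Pi=0$, we have $DZ_0=\tau^H\xi$. This proves the first claim.

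Let $\bar B$ be a Taylor polynomial of $B$ at $t_*$ with error $O(\tau^s)$, and put $Q=\bar B^T\Pi$. This is an $\mathbb R^d$-valued polynomial whose coefficients have moments bounded independently of $p$. On the slot,

$$U(t)=Q(t)+B(t_*)^TZ_0(t)+O(\tau^{H+1}+\tau^s).$$

Both $U(t)$ and $Q(t)$ are within $O(\tau^{\min(H,1)})$ of $U(t_*)$. Since $\nabla_u\mu$ is $\gamma_0$-Hölder,

$$\mu\{t,U(t)\}=\mu\{t,Q(t)\}+w(t_*)^TZ_0(t)+O(\tau^{H+\gamma}).$$

The derivative of $t\mapsto\mu\{t,Q(t)\}$ has $C^{s-1}$ norm bounded by a polynomial in the sizes of the coefficients of $Q$. Hence $D\mu\{\cdot,Q(\cdot)\}=O(\tau^{\min(s,k)})$. Applying $\tau^{-H}D$ gives

$$\bar y=w(t_*)^T\xi+O(\tau^\gamma).$$

Across the window, $B$ changes by $O(h)$ and $\nabla_u\mu\{t,U(t)\}$ changes by $O(h^\gamma)$. For any fixed matrix $F$ with $d$ columns, $F^T\xi=O(\|F\|_F)$. These bounds give the two remaining claims. ∎

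**Lemma D.2.** *For every $t$, $\mathbb E[\nabla_u\mu\{t,U(t)\}\nabla_u\mu\{t,U(t)\}^T]\succeq cI_d$.*

*Proof.* In A.6 take $\Delta=vu^T$, where $v\perp B(t)$ and $u\in\mathbb R^d$ are unit vectors. Then

$$L^{-1}\le\mathbb E\{(u^T\nabla_u\mu)^2(v^TZ)^2\}\le L\|u^T\nabla_u\mu\|_2\|v^TZ\|_4^2.$$

The claim follows from A.3. ∎

**Lemma D.3.** *Examples I and II satisfy A.3 and A.4, with $L$ independent of $p$.*

*Proof.* A random probe falls in any given slot with probability at most $C/q$. We will use the following consequence of a net argument. If a symmetric random matrix $F$ satisfies

$$\Pr(|v^TFv|>x)\le2\exp\{-cq\min(x,x^2)\} \tag{D.1}$$

for every unit vector $v$, then $\|P_WFP_W\|$ has $L^4$ norm at most $C\sqrt{K/q}$ whenever $K=\dim W\le q$.

*Example I.* A stochastic integral with bounded quadratic variation is sub-Gaussian, which gives A.3. The B-spline representation of divided differences gives $\xi=\int\varphi\,dZ^{(k-1)}$. Here $\varphi$ depends on the probe, is supported in its slot, and satisfies $c\le\int\varphi^2\le C$. Define $\Sigma$ as the average over probes of $\int\varphi^2\sigma\sigma^T\,dt$. It has the required upper and lower bounds.

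Write $\xi=\xi_0+\xi_1$ for the martingale and drift parts, and let $S_0$ be the probe average of $\xi_0\xi_0^T$. Then $v^T(S_0-\Sigma)v$ is a sum over slots of martingale differences, each with conditional subexponential norm at most $C/q$. Iterating their conditional moment generating function bounds gives (D.1) for $S_0-\Sigma$.

For the drift, $\|P_W\xi_1\|_4\le C\sqrt{K\tau}\le C\sqrt{K/q}$. Cauchy–Schwarz then bounds the $L^2$ norm of $\|P_W(S-S_0)P_W\|$ by $C\sqrt{K/q}$. This proves A.4.

*Example II.* Put $l=\lfloor H\rfloor$. Assumption A.3 follows from independence and

$$\sum_j a_j^2(1+|j|)^{2l}\min(1,|j|x)^2\le Cx^{2(H-l)},\qquad 0<x\le1.$$

For a unit vector $v$, we can write $v^TSv$ as a quadratic form in the independent variables $v^T\Xi_j$. Its matrix is

$$Q_{jj'}=\tau^{-2H}a_ja_{j'}\,\mathbb E(D\psi_j\,D\psi_{j'}).$$

Take $\Sigma=(\operatorname{tr}Q)I$. For $j\ge1$, the quantity $(D\psi_j)^2+(D\psi_{-j})^2$ is at most $C\min(1,j\tau)^{2k}$. By the B-spline representation, it is at least $c(j\tau)^{2k}$ when $\pi j\tau\le1$. Summing gives $c\le\operatorname{tr}Q\le C$ for $q\ge4$.

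Let $f=\sum a_jx_j\psi_j$ and $\sigma=H+1/2\le k$. The norm of $f$ in the Sobolev space $W^{\sigma,2}$ is at most $C|x|$. Polynomial approximation and Sobolev embedding, rescaled to one slot, give

$$|Df|^2\le C\tau^{2\sigma-1}|f|_{W^{\sigma,2}(\text{slot})}^2.$$

The squared seminorms over disjoint slots sum to at most the squared global seminorm. Therefore $x^TQx\le C|x|^2/q$. It follows that $\|Q\|\le C/q$ and $\|Q\|_F^2\le C/q$. The Hanson–Wright inequality gives (D.1) for $S-\Sigma$. ∎
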